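\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Lower bounds for computing complementary choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a utility function on the subsets of an $n$-element set complementary if the chosen bundle grows both with the menu and with the set of items already owned. Supermodular functions are complementary, and they can be maximized in polynomial time. We show that complementarity itself gives no such algorithm. Maximization takes $2^{\Omega(\sqrt n)}$ value queries deterministically and $2^{\Omega(n^{1/3})}$ with randomization. For utilities given by circuits it is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The same query bounds hold for supermodular weak orders if only nested sets may be compared, although these comparisons determine the choice. For supermodular functions, a deterministic algorithm that only compares sets of different sizes needs $2^{\Omega(n^{1/5})}$ comparisons.
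\end{abstract}

Complementarity is a property of behavior: an agent who gets access to more items gives up nothing that was chosen before. Rostek and Yoder \cite{RY} proved that this property guarantees stable systems of contracts. Supermodularity is a numerical property of a utility function. It implies complementarity \cite{Top}, and it allows the best bundle to be found in polynomial time \cite{GLS,IFF,Schr}. Danilov \cite{D} brought the two notions close together. He proved that every complementary choice function on a finite set is generated by a supermodular function. He also observed that the choice depends only on the order of the bundles, and that an ordinal form of supermodularity, going back to Milgrom and Shannon \cite{MS}, already makes it complementary.

This suggests that the best bundle is easy to find because of complementarity, and that the numbers are only a convenient way to record it. We prove that this is false. The obstacle persists even if complementarity is required for every endowment of the agent, the choice is required to grow with the endowment, and the exact utilities are available (Theorems 1 and 2). We then strengthen the assumption on the agent and restrict the questions. For a supermodular weak order, the choice is determined by the answers to offers of the form ``would you add this package to that bundle?'' Nevertheless, $2^{n^{\Omega(1)}}$ offers are needed to find it (Theorem 3). For deterministic algorithms this remains true when the order comes from a supermodular function (Theorem 4).

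We know of no earlier superpolynomial lower bounds for these problems. Ordinal versions of submodular minimization were studied by Mei, Zhao and Lu \cite{MZL} and by Fujishige and Mizutani \cite{FM}. Combinatorial optimization by comparisons was taken up in \cite{CA}, and Fox and Woodruff \cite{FW} recently found a nontrivial minimizer of a \emph{symmetric} submodular function deterministically with $O(n^3)$ comparisons. Exponential lower bounds are known for other relaxations of submodularity \cite{IM,EJ}, which do not impose monotonicity of choice. Like many such proofs, ours hide a random set behind a function of cardinality; see \cite{FMV,V}. The difficulty here is that a good package must remain attractive in all larger contexts, and this tends to expose it.

\section{Definitions and examples}

Let $X$ be a set of $n$ items and $u:2^X\to\mathbb R$ a utility. For $A\subseteq B$, the \emph{interval} $[A,B]$ consists of the sets $S$ with $A\subseteq S\subseteq B$. We regard $A$ as the endowment and $B$ as the menu.\medskip

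\textbf{Definition.} A utility $u$ is \emph{complementary} if, in every interval $[A,B]$, it has a least (by inclusion) maximizer $f(A,B)$, and
$$
f(A,B)\subseteq f(A',B')\qquad\text{whenever } A\subseteq A',\ B\subseteq B'.
$$

In this case $f(B)=f(\emptyset,B)$ is a monotone and consistent choice function, that is, a complementary choice function in the sense of \cite{D}. The same holds for the choice of additional items at any fixed endowment. Asking for monotone choice from intervals is the point of view of Quah and Strulovici \cite{QS}.\medskip

\textbf{Example 1.} Fix $T\subseteq X$. The \emph{packaged} choice function of \cite{D} selects $T$ from every menu containing $T$, and nothing from the other menus. For $\emptyset\ne T\ne X$ it is generated by the utility which equals $1$ at $T$ and $0$ elsewhere. This utility is obviously hard to maximize. But it is not complementary: the owner of one item outside $T$ no longer wants $T$.\medskip

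\textbf{Example 2.} A function $u$ is \emph{supermodular} if $u(R)+u(S)\le u(R\cap S)+u(R\cup S)$ for all $R,S$. It then satisfies
\begin{equation}\label{ord}
u(R\cap S)<u(R)\ \Longrightarrow\ u(S)<u(R\cup S).
\end{equation}
Condition (\ref{ord}) says that the order defined by $u$ is a \emph{supermodular weak order} \cite{D}. If (\ref{ord}) also holds with $\le$ on both sides, then $u$ is \emph{quasi-supermodular} \cite{MS}.\medskip

The next statement is essentially known; see \cite{MS}, \cite[Proposition 6]{D} and \cite{FM}.\medskip

\textbf{Lemma 1.} \emph{A utility satisfying (\ref{ord}) is complementary. All the sets $f(A,B)$ are determined by comparisons between nested sets.}\medskip

Proof. Let $R$ be an inclusion-minimal maximizer in $[A,B]$, and let $S$ be any maximizer in $[A',B']$, where $A\subseteq A'$ and $B\subseteq B'$. If $R\not\subseteq S$, then $u(R\cap S)<u(R)$. Hence $u(S)<u(R\cup S)$, which is impossible because $R\cup S\in[A',B']$. So $R\subseteq S$. This gives both the existence of least maximizers and their monotonicity.

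Within $[A,B]$, the set $f(A,B)$ is strictly better than its proper subsets and at least as good as its supersets. If $R$ and $S$ both have this property, the same application of (\ref{ord}) gives $R\subseteq S$ and $S\subseteq R$. $\Box$\medskip

We consider algorithms that learn about $u$ through queries. A \emph{value query} returns $u(A)$. A \emph{comparison} returns the sign of $u(A)-u(B)$; it is \emph{nested} if $A\subset B$. Only queries are counted, in the worst case. The task is to output some maximizer of $u$ on $2^X$, which is no harder than finding $f(X)$. A randomized algorithm must succeed with probability at least $1/2$ on every input of the given class. Throughout, $n$ is sufficiently large.

In the constructions we work with the \emph{cost} $g=-u$ and minimize it. Fix a class of costs, a type of query, and a cost $g_0$ in the class. We say that $g$ \emph{imitates} $g_0$ on a family $\mathcal F\subseteq 2^X$ if $g$ is in the class, the two costs give the same answers to all queries about members of $\mathcal F$, and no member of $\mathcal F$ minimizes $g$.\medskip

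\textbf{Lemma 2.} 1) \emph{If $g_0$ can be imitated on every family of at most $2t+1$ sets, then no deterministic algorithm solves the task with $t$ queries.}

2) \emph{Suppose there is a random pair $(g,\mathcal F)$ such that $g$ imitates $g_0$ on $\mathcal F$, and $\Pr(A\notin\mathcal F)\le\gamma$ for each fixed $A$. Then a randomized algorithm with $t$ queries succeeds on some input with probability at most $(2t+1)\gamma$.}\medskip

Proof. Fix the random bits of the algorithm and run it on $g_0$. Its queries and its output involve at most $2t+1$ sets. If they all lie in $\mathcal F$, the run on $g$ is the same, and its output is wrong. This proves 1). For 2), take a union bound and average over the random bits. $\Box$\medskip

In the query lower bounds, the hidden set $T$ is a uniformly random subset of $X$. We write
$$
z(A)=|A\cap T|-|A\setminus T|,\qquad\text{so that}\quad |A|=2|A\setminus T|+z(A).
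$$
We use Hoeffding's inequality: a sum of $d$ independent uniform signs exceeds $\lambda\ge0$ with probability at most $e^{-\lambda^2/2d}$. The words ``increasing'' and ``decreasing'' refer to inclusion and are meant in the weak sense, unless we add ``strictly''.

\section{Hidden packages}

We want to repair Example 1 so that the package $T$ is wanted at every endowment. The next lemma describes an agent with three options: to keep the endowment, to add $T$ to it, or to take the whole menu.\medskip

\textbf{Lemma 3.} \emph{Let $T\subseteq X$ and $L>0$. Let $p$ and $r$ be increasing set-functions and $q$ a strictly decreasing one. Suppose that for all $A$ and $B$}
\begin{gather}
r(A\cup T)=r(A),\qquad r(A)<p(A)\le r(A)+L,\label{pr}\\
q(B\cup T)\le q(B)-L\quad\text{if } T\not\subseteq B.\label{qq}
\end{gather}
\emph{Put $g(S)=\min(r(S),q(S))$ if $T\subseteq S$, and $g(S)=\min(p(S),q(S))$ otherwise. Then $u=-g$ is complementary.}\medskip

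Proof. For an interval $[A,B]$ define a set $C$ and a number $\pi$ by
$$
(C,\pi)=\begin{cases}(A,\ p(A))&\text{if } T\not\subseteq B,\\ (A\cup T,\ r(A))&\text{if } T\subseteq B.\end{cases}
$$
Let $S\in[A,B]$. The first entry of the minimum defining $g(S)$ is at least $\pi$. It equals $\pi$ at $S=C$, and it exceeds $\pi$ if $C\not\subseteq S$. The second entry is smallest at $S=B$ only. Hence a least minimizer exists, namely
\begin{equation}\label{ch}
f(A,B)=C\ \text{ if }\pi\le q(B),\qquad f(A,B)=B\ \text{ if } q(B)<\pi .
\end{equation}

Now let $A\subseteq A'$, $B\subseteq B'$, and let $(C',\pi')$ correspond to $[A',B']$. If $\pi\le q(B)$, then $f(A,B)=C\subseteq C'\subseteq f(A',B')$.

Let $q(B)<\pi$. It suffices to show that $q(B')<\pi'$, for then $f(A',B')=B'$. If both or neither of $B,B'$ contain $T$, then $q(B')\le q(B)<\pi\le\pi'$. In the remaining case $T\not\subseteq B$ and $T\subseteq B'$, and
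$$
q(B')\le q(B\cup T)\le q(B)-L<p(A)-L\le r(A)\le r(A')=\pi'.\qquad\Box
$$

By (\ref{pr}), $p$ must almost ignore the items of $T$. But a set chosen without knowledge of $T$ has about half of its items in $T$. On such sets $p$ can therefore be simply the cardinality, provided that $L$ absorbs the error.\medskip

\textbf{Theorem 1.} \emph{Maximizing a complementary utility requires $2^{\Omega(\sqrt n)}$ value queries for deterministic algorithms and $2^{\Omega(n^{1/3})}$ for randomized ones. This holds even if the utility has integer values in $[-n,n]$ and its choice function is packaged.}\medskip

Proof. Take an integer $\ell$ with $1\le\ell\le n/4-1$, to be specified later. Put
$$
L=\ell+1,\qquad q(A)=L\,|X\setminus A|,\qquad g_0(A)=\min(|A|,q(A)).
$$
The function $g_0$ is concave in $|A|$, hence submodular. It generates the packaged choice function with the empty package, so it is in our class.

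Suppose that a set $T$ and a family $\mathcal F\ni\emptyset$ have two properties:

a) if $S,A\in\mathcal F$ and $S\subseteq A\cup T$, then $|S|\le|A|+\ell$;

b) if $A\in\mathcal F$ and $T\subseteq A$, then $|X\setminus A|\le n/(4\ell)$.

We show that $g_0$ can then be imitated on $\mathcal F$. For every $A\subseteq X$ put
\begin{gather*}
M(A)=\max\{|S|:\ S\in\mathcal F,\ S\subseteq A\cup T\},\\
p(A)=\operatorname{med}\bigl(M(A)-\ell,\ |A|,\ M(A)\bigr),\qquad r(A)=M(A)-L,
\end{gather*}
where med is the median of three numbers. These functions are increasing, and (\ref{pr}) and (\ref{qq}) hold. Let $g$ be the cost from Lemma 3. Its values are integers in $[-n,n]$.

For $A\in\mathcal F$, property a) gives $|A|\le M(A)\le|A|+\ell$, so $p(A)=|A|$. If moreover $T\subseteq A$, then b) gives
$$
r(A)=|A|-L\ge\frac{3n}4-\frac n4\ge(\ell+1)\frac n{4\ell}\ge q(A).
$$
Thus $g=g_0\ge0$ on $\mathcal F$. On the other hand, $g(T)\le r(T)=r(\emptyset)<p(\emptyset)=0$. Formula (\ref{ch}) also shows that $f(B)=T$ if $T\subseteq B$, and $f(B)=\emptyset$ otherwise. So $g$ imitates $g_0$ on $\mathcal F$.

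\emph{Deterministic algorithms.} Let $\ell=\lceil\sqrt n\rceil$, and let $\mathcal F\ni\emptyset$ be any family of at most $2^{\sqrt n/5}$ sets. If a pair violates a), then $S\setminus A$ has more than $\ell$ elements and lies in $T$. This has probability at most $2^{-\ell}$. A given set violates b) with probability at most $2^{-n/(4\ell)}$. Since
$$
|\mathcal F|^2\,2^{-\ell}+|\mathcal F|\,2^{-n/(4\ell)}<1,
$$
a suitable $T$ exists. Apply part 1) of Lemma 2.

\emph{Randomized algorithms.} Let $\ell=\lceil n^{2/3}\rceil$. For $T\ne\emptyset$, let $\mathcal F$ consist of all sets $A$ which have $|z(A)|\le\ell/2$ and do not violate b). It contains $\emptyset$. Property a) holds because $S\subseteq A\cup T$ implies
$$
|S|=2|S\setminus T|+z(S)\le 2|A\setminus T|+z(S)=|A|-z(A)+z(S).
$$
For $T=\emptyset$ take $g=g_0$ and the empty family. A fixed set is outside $\mathcal F$ with probability at most
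$$
2e^{-\ell^2/8n}+2^{-n/(4\ell)}+2^{-n}=2^{-\Omega(n^{1/3})}.
$$
Apply part 2) of Lemma 2. $\Box$\medskip

\textbf{Remark 1.} By \cite[Theorem 3]{D}, the choice function of a complementary utility $u$ is also generated by a supermodular function. No such function can in general be evaluated with polynomially many queries to $u$. Otherwise the algorithm of \cite{Schr} would find $f(X)$, contrary to Theorem 1.

\section{Explicitly given utilities}

The difficulty remains when the whole utility is given to us. We let the hidden package encode a satisfying assignment of a formula, and we evaluate the utility by list decoding. This way of removing an oracle is due to Dobzinski and Vondr\'ak \cite{DV}. We need two published facts.

The first is the theorem of Valiant and Vazirani \cite{VV}. If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula having exactly one, with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.

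The second concerns the concatenation of Reed--Solomon and Hadamard codes \cite{GS}. For any $k$ and $\varepsilon>0$ there is a binary linear code of dimension $k$ and length $n=\mathrm{poly}(k/\varepsilon)$, constructible in time $\mathrm{poly}(k/\varepsilon)$. All its codewords which agree with a given word in at least $(1/2+\varepsilon)n$ positions can be listed in time $\mathrm{poly}(k/\varepsilon)$.\medskip

\textbf{Theorem 2.} \emph{Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, even a randomized one, maximizes every integer-valued complementary utility given by a Boolean circuit.}\medskip

Proof. Let $\varphi$ be a formula in $k$ variables with a unique satisfying assignment $s\in\mathbb F_2^k$. Take the above code with $\varepsilon=1/(20k)$. Let $X$ be its set of positions, and let $a_x\in\mathbb F_2^k$ ($x\in X$) be the columns of its generator matrix. Write $\operatorname{rk}D$ for the rank of $\{a_x:x\in D\}$. Put
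\begin{gather*}
T=\{x:\langle s,a_x\rangle=1\},\qquad w=\frac n{10k},\qquad L=3w,\\
p(A)=\operatorname{med}\bigl(2|A\setminus T|-w,\ |A|,\ 2|A\setminus T|+w\bigr),\qquad r(A)=2|A\setminus T|-2w,\\
q(A)=L\operatorname{rk}(X\setminus A)+|X\setminus A|.
\end{gather*}
Condition (\ref{pr}) is clear. The vectors $a_x$ with $x\notin T$ are orthogonal to $s$, and those with $x\in T$ are not. So deleting $T$ from a set which meets $T$ lowers its rank, and this gives (\ref{qq}). By Lemma 3 we obtain a complementary utility $-g$. Its only maximizer is $T$, where $g(T)=-2w$. From $T$ one finds $s$ by solving a linear system.

It remains to compute $g(A)$ in polynomial time from $\varphi$, without knowing $s$. Apply list decoding to the indicator vectors of $A$, $X\setminus A$, $X$ and $\emptyset$, and test the resulting messages in $\varphi$. If one of them satisfies $\varphi$, it is $s$, and we compute $g(A)$ from the definition.

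Otherwise the codeword of $s$ is on none of the four lists. Since $w=2\varepsilon n$, this gives
$$
|z(A)-z(X\setminus A)|\le w,\qquad |z(A)+z(X\setminus A)|\le w.
$$
Hence $|z(A)|\le w$ and $|z(X\setminus A)|\le w$. The first inequality gives $p(A)=|A|$. If $T\subseteq A$, the second gives $|X\setminus A|\le w$, and then
$$
r(A)=|A|-z(A)-2w\ge n-4w\ge 3wk+w\ge q(A).
$$
So in either case $g(A)=\min(|A|,q(A))$, which does not involve $s$.

Thus a circuit for the integer-valued utility $-10k\,g$ can be built from $\varphi$ in polynomial time. The theorem follows from \cite{VV}. $\Box$

\section{Supermodular orders}

We turn to the smaller class of Example 2. Here Lemma 3 is not enough, and we use a variant of a familiar criterion for the minimum of submodular functions to be submodular \cite{Lov}.\medskip

\textbf{Lemma 4.} \emph{Let $q$ and $r$ be submodular, let $r-q$ and $p-r$ be increasing, and put $g=\min(p,q,r)$.}

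1) \emph{If $p$ is strictly increasing, then $-g$ is quasi-supermodular.}

2) \emph{If $p$ is submodular, then $-g$ is supermodular.}\medskip

Proof. Let $g(R)=\alpha(R)$ and $g(S)=\beta(S)$, where $\alpha,\beta\in\{q,r,p\}$. Exchanging $R$ and $S$ if necessary, we may assume that $\alpha$ is not later than $\beta$ in the list $q,r,p$. Then $\beta-\alpha$ is increasing. If $\alpha$ is submodular, we have
$$
\alpha(R\cup S)-\alpha(R)\le\alpha(S)-\alpha(R\cap S)\le\beta(S)-\beta(R\cap S),
$$
and therefore
$$
g(R\cup S)+g(R\cap S)\le\alpha(R\cup S)+\beta(R\cap S)\le g(R)+g(S).
$$
This proves 2). It also proves 1), except for pairs with $\alpha=\beta=p$. For such a pair, if $R\not\subseteq S$, then $g(R)=p(R)>p(R\cap S)\ge g(R\cap S)$. So the premises of (\ref{ord}) and of its weak version are false. If $R\subseteq S$, both implications are trivial. $\Box$\medskip

\textbf{Theorem 3.} \emph{Finding a best set of a supermodular weak order requires $2^{\Omega(\sqrt n)}$ nested comparisons for deterministic algorithms and $2^{\Omega(n^{1/3})}$ for randomized ones. This holds even for orders defined by quasi-supermodular functions.}\medskip

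Proof. Take an integer $\ell\ge150$ such that $m=n/\ell\ge20$. Put
$$
L=1.2\,\ell,\qquad q(A)=L\,|X\setminus A|,\qquad p_0(A)=1.2\,(|A|+1/2),\qquad g_0=\min(p_0,q).
$$
Again $g_0$ is submodular. Suppose that $T$ and $\mathcal F\ni\emptyset$ have three properties:

a) $2|A\setminus(S\cup T)|\le1.1\max(|A\setminus S|,\ell)$ for all $S\subseteq A$ in $\mathcal F$;

b) $|T\setminus A|\ge0.4\,|X\setminus A|-0.1\,m$ for all $A\in\mathcal F$;

c) $0.48\,n\le|T|\le0.52\,n$.

For every $A\subseteq X$ put
\begin{gather*}
p(A)=\frac{|A|+1}{n+2}+\max_{S\in\mathcal F,\ S\subseteq A}\Bigl(L\bigl\lfloor|S|/\ell\bigr\rfloor+2|A\setminus(S\cup T)|\Bigr),\\
r(A)=2|A\setminus T|+L\,|T\setminus A|-1.
\end{gather*}
The functions $q$ and $r$ are modular, and
$$
r(A)-q(A)=2|A\setminus T|-L\,|X\setminus(A\cup T)|-1
$$
is increasing. Since $|A\setminus(S\cup T)|=|A\setminus T|-|S\setminus T|$ for $S\subseteq A$, the function $p(A)-2|A\setminus T|$ is strictly increasing. Hence so are $p$ and $p-r$. By Lemma 4, the cost $g=\min(p,q,r)$ defines a quasi-supermodular utility. We check in three steps that $g$ imitates $g_0$ on $\mathcal F$.

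First, let $A\in\mathcal F$ and $j=\lfloor|A|/\ell\rfloor$. Then
\begin{equation}\label{gap}
Lj<p(A)<L(j+1).
\end{equation}
The left inequality comes from $S=A$. For the right one, take $S\subseteq A$ in $\mathcal F$ and put $i=\lfloor|S|/\ell\rfloor$. By a), the term of $S$ in the maximum is at most
$$
Li+1.1(j+1-i)\ell\le L(j+1)-0.1\,\ell\le L(j+1)-1.
$$
The remaining summand of $p(A)$ is less than $1$. Note that $p_0$ satisfies (\ref{gap}) too.

Second, $r(A)>\min(p(A),q(A))$ for $A\in\mathcal F$. Put $d=|X\setminus A|$, and observe that $p(A)<L(m+1)$ by (\ref{gap}). If $d\ge4m$, then b) gives $r(A)\ge1.5Lm-1>p(A)$. If $d<4m$, then c) gives
$$
2|A\setminus T|\ge0.96\,n-8m\ge0.9\,n=0.75Lm.
$$
Together with b), this yields
$$
r(A)\ge L(0.65\,m+0.4\,d)-1>0.6L(m+1)+0.4Ld>0.6\,p(A)+0.4\,q(A).
$$

Third, let $A\subset B$ be members of $\mathcal F$. On both of them $g=\min(p,q)$, where $p$ strictly increases and $q$ strictly decreases. So $g(A)<g(B)$ if $p(A)<q(B)$, and $g(A)>g(B)$ if $p(A)>q(B)$. The same rule holds for $g_0$ and $p_0$. Since $q(B)$ is a multiple of $L$, (\ref{gap}) shows that $g$ and $g_0$ give the same answer. Finally, $g\ge0$ on $\mathcal F$, whereas $g(T)\le r(T)=-1$. So $g$ imitates $g_0$.

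It remains to estimate probabilities. By Hoeffding's inequality, a fixed pair violates a) with probability at most $e^{-\ell/200}$. A fixed set with $d=|X\setminus A|>0$ violates b) with probability at most
$$
e^{-0.02(d+m)^2/d}\le e^{-0.08m},
$$
and the set $X$ never does. Property c) fails with probability $e^{-\Omega(n)}$.

For deterministic algorithms take $\ell=\lceil\sqrt n\rceil$. A union bound gives a suitable $T$ for every family $\mathcal F\ni\emptyset$ of at most $e^{\sqrt n/500}$ sets.

For randomized algorithms take $\ell=\lceil n^{2/3}\rceil$. If c) fails, use $g_0$ and the empty family. Otherwise let $\mathcal F$ consist of all $A$ which satisfy the inequality in b) and have $|z(A)|\le\ell/20$. It contains $\emptyset$ by c). Property a) follows from
$$
2|A\setminus(S\cup T)|=|A\setminus S|-z(A)+z(S).
$$
A fixed set is outside $\mathcal F$ with probability at most $2e^{-\ell^2/800n}+e^{-0.08m}+e^{-\Omega(n)}=2^{-\Omega(n^{1/3})}$. In both cases Lemma 2 finishes the proof. $\Box$

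\section{Supermodular functions}

Finally we ask for a supermodular utility. Value queries now solve the problem in polynomial time, so we cannot hope to keep the values on $\mathcal F$ unchanged. We keep them nearly unchanged. Put
$$
h(t)=2t-\frac{t^2}{2n},\qquad g_0(A)=\min\bigl(h(|A|),\ h(n-|A|)+1/2\bigr).
$$
This function is nonnegative and submodular.\medskip

\textbf{Proposition 1.} \emph{There is a constant $\kappa>0$ with the following property for large $n$. For every family $\mathcal F$ of at most $\exp(\kappa n^{1/5})-3$ sets there is a submodular function $g$ with $\min g<0$ and $g_0\le g\le g_0+1/4$ on $\mathcal F$.}\medskip

The plan is to make the items of $T$ slightly cheaper than the others, and to cancel this bias on $\mathcal F$ by a correction with small derivatives. The concavity of $h$ restores submodularity. Far from the sets with $z=0$ we remove part of this concavity, in the manner of the smoothing in \cite{FMV,V}.\medskip

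Proof. \emph{Parameters.} Put
$$
k=\kappa n^{1/5},\quad \tau=\frac1{8k},\quad \varepsilon=\frac1{4\sqrt{kn}},\quad \delta=\sqrt{\frac{\varepsilon}{12k}},\quad W=\sqrt{6kn},\quad w=\frac{\delta n}{200}.
$$
Then $W/w=200\sqrt{288}\,\kappa^{5/4}$. Fix $\kappa$ so that $W/w\le10^{-4}$. As $n\to\infty$, both $\delta$ and $\varepsilon/\delta$ tend to $0$, while $\delta W$ and $w$ tend to infinity.

Add $\emptyset$ and $X$ to $\mathcal F$; now $|\mathcal F|+1\le e^k$. Let $d(A,S)=|A\triangle S|$. There is a set $T$ such that
\begin{equation}\label{disc}
|z(A)-z(S)|\le\sqrt{6k\,d(A,S)}\qquad\text{for all } A,S\in\mathcal F.
\end{equation}
Indeed, each pair fails with probability at most $2e^{-3k}$. Fix such a $T$. Taking $S=\emptyset$, we see that $|z|\le W$ on $\mathcal F$.

Identify sets with the vertices of $[0,1]^X$. The functions $s(A)=|A|$, $z(A)$ and $d(A,S)$ are restrictions of affine functions on this cube, which we denote by the same letters. All their partial derivatives equal $\pm1$.

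\emph{The correction.} For $x\in[0,1]^X$ put
$$
I(x)=\tau\ln\Bigl(e^{-\delta W/\tau}+\sum_{S\in\mathcal F}e^{(\delta z(S)-\varepsilon d(x,S))/\tau}\Bigr).
$$
Consider the largest of the numbers $-\delta W$ and $\delta z(S)-\varepsilon d(x,S)$. The value $I(x)$ is at least this number and exceeds it by at most $\tau k=1/8$. In particular, $|I|\le2\delta W$. Further, for all $d\ge0$,
$$
\delta\sqrt{6kd}-\varepsilon d\le\frac{3k\delta^2}{2\varepsilon}=\frac18.
$$
Using (\ref{disc}) for the upper bound and the term $S=A$ for the lower one, we get
\begin{equation}\label{corr}
0\le I(A)-\delta z(A)\le1/4\qquad\text{for } A\in\mathcal F.
\end{equation}
A first derivative of $I$ is a weighted average of numbers in $[-\varepsilon,\varepsilon]$. A second derivative is $1/\tau$ times a covariance of such numbers. Hence $|\partial_iI|\le\varepsilon$ and $|\partial_i\partial_jI|\le\varepsilon^2/\tau=1/(2n)$.

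Let $\zeta=1$ on $(-\infty,1]$, $\zeta=0$ on $[2,\infty)$, and $\zeta(1+t)=1-10t^3+15t^4-6t^5$ for $0\le t\le1$. This is a $C^2$ function with $0\le\zeta\le1$, $|\zeta'|\le2$ and $|\zeta''|\le6$. Put $E=\zeta(z/w)\,I$. For large $n$,
\begin{equation}\label{der}
|\partial_iE|\le\varepsilon+\frac{4\delta W}{w}\le\frac\delta2,\qquad
|\partial_i\partial_jE|\le\frac1{2n}+\frac{4\varepsilon}{w}+\frac{12\delta W}{w^2}\le\frac1n.
\end{equation}
Here we used $4\varepsilon/w=800(\varepsilon/\delta)/n=o(1/n)$ and $12\delta W/w^2\le0.24/n$.

\emph{The function $g$.} Write $y_+=\max(y,0)$ and put
\begin{gather*}
\Psi=-\frac{s^2+(z-2w)_+^2}{2n},\\
p=\Psi+2s-\delta z+E,\qquad q=\Psi-s+\frac{3n+1}2,\\
r(A)=\Psi(A)+\Bigl(2+\frac\delta2\Bigr)|A\setminus T|-|A\cap T|+\frac{3n}4-4w.
\end{gather*}
The function $\Psi$ is continuously differentiable. Its second partial derivatives equal $-1/n$ where $z<2w$. Where $z>2w$ they are nonpositive, and $E$ vanishes there. By (\ref{der}), every first partial derivative of $\Psi$ and of $\Psi+E$ is therefore nonincreasing in every variable. So $p$, $q$ and $r$ are submodular set-functions.

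The difference $r-q$ equals $(3+\delta/2)|A\setminus T|$ plus a constant, so it is increasing. The derivative of $p-r$ in the coordinate $i$ is $\delta/2+\partial_iE$ for $i\notin T$, and $3-\delta+\partial_iE$ for $i\in T$. Both are nonnegative by (\ref{der}). By Lemma 4, $g=\min(p,q,r)$ is submodular.

\emph{The value at $T$.} Let $t=|T|$. Since $|z(X)|\le w$, we have $t\ge(n-w)/2$, and so $t+t^2/n\ge3n/4-w$. At $T$ we have $s=z=t>2w$, whence $\Psi(T)\le-t^2/n+2w$. Consequently
$$
g(T)\le r(T)=\Psi(T)-t+\frac{3n}4-4w\le-w<0.
$$

\emph{The values on $\mathcal F$.} Here $|z|\le W\le w$, so $\Psi=-s^2/(2n)$ and $E=I$. By (\ref{corr}) and direct computation,
$$
h(s)\le p\le h(s)+1/4,\qquad q=h(n-s)+1/2.
$$
It remains to show that $r\ge\min(p,q)$ on $\mathcal F$. We have
$$
r-\Psi=\frac s2+\frac{3n}4+\frac{\delta s}4-\Bigl(\frac32+\frac\delta4\Bigr)z-4w\ \ge\ \frac s2+\frac{3n}4+\frac{\delta s}4-5w.
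$$
If $s\ge n/4$, then $\delta s/4\ge12w$, while $(p+q)/2-\Psi\le s/2+3n/4+3/8$. Thus $r\ge(p+q)/2$. If $s<n/4$, then $p-\Psi\le2s+1/4\le s/2+3n/8+1/4$. Thus $r\ge p$, because $w=o(n)$. $\Box$\medskip

\textbf{Theorem 4.} \emph{A deterministic algorithm which maximizes supermodular functions, and only compares sets of different sizes, needs $2^{\Omega(n^{1/5})}$ comparisons. In particular, this is true for nested comparisons.}\medskip

Proof. The slope of $h$ on $[0,n]$ is at least $1$. So the values of $g_0$ at sets of different sizes differ by at least $1/2$. The function $g$ from Proposition 1 therefore orders such members of $\mathcal F$ as $g_0$ does. It is nonnegative on $\mathcal F$ and has a negative minimum. Thus it imitates $g_0$ on $\mathcal F$, and Lemma 2 applies. $\Box$\medskip

\textbf{Remark 2.} The restrictions on the queries in Theorems 3 and 4 are essential to our proofs, since comparing two sets of equal size may reveal information about $T$. We prove no lower bound for supermodular orders or functions under unrestricted comparisons. Nor do we know whether Theorem 4 holds for randomized algorithms; its function $g$ depends on the family of queried sets. We make no claim that the exponents are optimal.

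\end{document}
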